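\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\renewcommand{\hat}{\widehat}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bD}{\mathbf{\Delta}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{An Elementary Proof of Consistent Latent Position Estimation for Random Dot Product Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Sussman, Tang and Priebe that the scaled leading eigenvectors of the adjacency matrix consistently estimate the latent positions of a random dot product graph. The proof compares two Frobenius norms term by term. It needs only basic linear algebra and Hoeffding's inequality for real random variables. We obtain the original constants for every number of vertices, without assuming distinct eigenvalues.
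\end{abstract}

\section{Introduction}

Classical scaling recovers points $X_1,\dotsc,X_n\in\R^d$, up to an orthogonal transformation, from their Gram matrix
$$\bP=\bigl(\langle X_i,X_j\rangle\bigr)_{i,j=1}^n,$$
by multiplying its $d$ leading eigenvectors by the square roots of their eigenvalues. In a random dot product graph $\bP$ is hidden, and one sees an adjacency matrix $\bA$ in which the edge $ij$ is present with probability $\bP_{ij}$. The main theorem of \citet[Theorem~4.1 of the arXiv version]{STP} says that the same recipe, applied to $|\bA|$, recovers i.i.d.\ latent positions with total squared error $O(\log n)$.

This paper derives that theorem from one deterministic inequality. If $\bX$ is the matrix of latent positions and $\hat\bX$ is the optimally aligned estimate, then
$$\lambda_d(\bP)^3\,\|\hat\bX-\bX\|_F^2\le 4\,\|\bA^2-\bP^2\|_F^2 .$$
The inequality holds for every symmetric $\bA$, however far from $\bP$. We therefore never have to locate the eigenvalues of $\bA$, match its eigenvectors with those of $\bP$, or bound the spectral norm of a random matrix. Hoeffding's inequality shows that $\lambda_d(\bP)$ has order $n$ and that the right side is $O(n^3\log n)$, and the theorem follows.

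Section~\ref{sec:relwork} reviews earlier proofs and the sources of the ideas used here, and section~\ref{sec:frame} sets up the model. Section~\ref{sec:est} contains the whole proof of the theorem. The later sections are supplements: section~\ref{sec:knn} deduces the consistency of nearest-neighbor vertex classification, and section~\ref{sec:ext} gives two refinements.

\section{Related Work}\label{sec:relwork}

Random dot product graphs \citep{Nickel,YS} are a special case of the latent space models of \citet{Hoff}. The device of comparing squared matrices in Frobenius norm comes from \citet{RCY} and \citet{STFP}. Starting from such a bound, \citet{STP} separate the eigenvalues of $\bP$ by Weyl's inequality and apply the theorem of \citet{DK} to each eigenvector. They then estimate the error in the square roots of the eigenvalues and combine the two errors. We keep their two uses of Hoeffding's inequality, which we prove again, and their closing exchangeability argument. We replace the perturbation theory in between.

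Later proofs start from a bound on the spectral norm of $\bA-\bP$, such as that of \citet{Oliveira}. \citet{TSP} combine it with the $\sin\Theta$ theorem and a perturbation lemma for matrix factors, and treat general positive definite link functions. Longer expansions give sharper conclusions, including bounds uniform over the vertices and central limit theorems; see \citet{Lyzinski} and the survey of \citet{Survey}.

The shortest route we can assemble from published results also avoids the Davis--Kahan theorem. One bounds the spectral norm of $\bA-\bP$ \citep{Oliveira,LR}, passes to the best rank-$d$ approximation of $\bA$ by the Eckart--Young theorem, and accounts for possible negative eigenvalues. One then goes from Gram matrices to their factors by Lemma~5.4 of \citet{Tu}; see also \citet{AJP}. That route has the merit of extending to sparse graphs, but it rests on a random matrix estimate and on several separate matrix inequalities. Here the random matrix estimate is not needed, and Lemma~\ref{lem:det} does the truncation and the factorization in a single computation.

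The lemma of \citet{Tu} is the closest precedent we know for Lemma~\ref{lem:det}, which we have not found in the literature. Two of its ingredients are classical. The first is that the Procrustes distance between factors is at most the distance between the symmetric square roots; see \citet{BJL}. The second is the expansion of a squared Frobenius distance with doubly stochastic weights, as in \citet{HW}. This is a standard way to prove Lipschitz bounds for matrix functions; see, for example, \citet{ACP}. Truncation to rank $d$ is discontinuous, so such bounds do not apply directly. We get around this by adding to each term a correction whose weighted sum is zero.

\section{Framework}\label{sec:frame}

We write $\lambda_i(\mathbf M)$ for the $i$th largest eigenvalue of a positive semidefinite matrix $\mathbf M$, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|$ for the Euclidean norm.

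Fix a subset $\mathcal X$ of the closed unit ball of $\R^d$ on which all inner products lie in $[0,1]$. For $n\ge\max\{d,2\}$, draw $X_1,\dotsc,X_n$ independently from a distribution $F$ on $\mathcal X$, and put $\bX=[X_1,\dotsc,X_n]^\top$ and $\bP=\bX\bX^\top$. Our only assumption on $F$ is that $\bD=\E[X_1X_1^\top]$ satisfies
\begin{equation}\label{eq:delta}
\lambda_d(\bD)>2\delta>0 .
\end{equation}
\citet{STP} also require the eigenvalues of $\bD$ to be more than $2\delta$ apart. The adjacency matrix $\bA$ is symmetric with zero diagonal. Given $\bX$, its entries $\bA_{ij}$, $i<j$, are independent Bernoulli variables with means $\bP_{ij}$.

Take spectral decompositions
$$|\bA|=(\bA^2)^{1/2}=\sum_{i=1}^n a_iu_iu_i^\top,\qquad \bP=\sum_{j=1}^n p_jv_jv_j^\top,$$
with orthonormal eigenvectors and nonincreasing eigenvalues, so that $p_j=0$ for $j>d$. Set $\bU_\bA=[u_1,\dotsc,u_d]$ and $\bS_\bA=\operatorname{diag}(a_1,\dotsc,a_d)$, and form $\bU_\bP$ and $\bS_\bP$ from the $v_j$ and $p_j$ in the same way. The embedding and its aligned version are
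$$\bZ=\bU_\bA\bS_\bA^{1/2},\qquad \hat\bX=[\hat X_1,\dotsc,\hat X_n]^\top=\bZ\bW,$$
where $\bW$ minimizes $\|\bZ\bW-\bX\|_F$ over orthogonal $d\times d$ matrices.

When the eigenvectors or the minimizer are not unique, we choose them without regard to the numbering of the vertices: renumber uniformly at random, apply any fixed measurable rule, and undo the renumbering. The pairs $(X_i,\hat X_i)$ are then exchangeable. Section~\ref{sec:choices} shows that this convention can be dropped.

\section{Estimation of Latent Positions}\label{sec:est}

Here is the theorem of \citet{STP}, under the single assumption in Eq.~\eqref{eq:delta}.

\begin{theorem}\label{thm:main}
The bound
\begin{equation}\label{eq:main}
\|\bU_\bA\bS_\bA^{1/2}\bW-\bX\|_F\le 2d\sqrt{\frac{3\log n}{\delta^3}}
\end{equation}
holds with probability greater than $1-2(d^2+1)/n^2$. Moreover, for every vertex $i$ and every $\gamma<1$,
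\begin{equation}\label{eq:row}
\Pr[\|\hat X_i-X_i\|^2>n^{-\gamma}]=O(n^{\gamma-1}\log n).
\end{equation}
\end{theorem}

We begin with the probabilistic input, which follows \citet{STFP} and \citet{STP}. We use the inequality of \citet{Hoeffding} in this form: a sum of $m$ independent variables, each confined to an interval of length $\ell$, differs from its mean by more than $\ell\sqrt{cm\log n}$ with probability at most $2n^{-2c}$.

\begin{proposition}\label{prop:conc}
With probability greater than $1-2(d^2+1)/n^2$,
\begin{equation}\label{eq:conc}
\|\bX^\top\bX-n\bD\|_F^2\le 4d^2n\log n
\quad\text{and}\quad
\|\bA^2-\bP^2\|_F^2\le 7n^3\log n .
\end{equation}
\end{proposition}

\begin{proof}
Each of the $d^2$ entries of $\bX^\top\bX$ is a sum of $n$ independent variables in $[-1,1]$. Taking $c=1$ gives the first bound, except with probability at most $2d^2/n^2$.

Now condition on $\bX$. For $i\ne j$, the entry $(\bA^2)_{ij}=\sum_{k\ne i,j}\bA_{ik}\bA_{kj}$ is a sum of $n-2$ independent Bernoulli variables, and its mean is within $2$ of $(\bP^2)_{ij}$. Take $c=2$. Except with probability less than $1/n^2$, all $\binom n2$ pairs satisfy
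$$(\bA^2-\bP^2)_{ij}^2\le\bigl(\sqrt{2(n-2)\log n}+2\bigr)^2\le n(2\log n+2),$$
where the last step is Cauchy--Schwarz. The diagonal entries of $\bA^2-\bP^2$ lie in $[-n,n]$. Hence $\|\bA^2-\bP^2\|_F^2\le n^3(2\log n+3)\le7n^3\log n$.
\end{proof}

The next lemma involves no randomness.

\begin{lemma}\label{lem:det}
Let $\bA$ be any real symmetric $n\times n$ matrix and $\bX$ any real $n\times d$ matrix, and define $\bP$ and $\hat\bX$ as in section~\ref{sec:frame}. Then
$$p_d^3\,\|\hat\bX-\bX\|_F^2\le4\,\|\bA^2-\bP^2\|_F^2 .$$
\end{lemma}

\begin{proof}
We may assume $p_d>0$ and, dividing $\bA$ by $p_d$ and $\bX$ by $\sqrt{p_d}$, that $p_d=1$. Multiplying $\bX$ on the right by an orthogonal matrix, we may also assume $\bX=\bU_\bP\bS_\bP^{1/2}$.

The affine function $f(\mathbf K)=\|\bZ\|_F^2+\|\bX\|_F^2-2\tr(\bX^\top\bZ\mathbf K)$ equals $\|\bZ\mathbf K-\bX\|_F^2$ when $\mathbf K$ is orthogonal. The matrix $\bU_\bA^\top\bU_\bP$ has singular values at most $1$, so it is a convex combination of orthogonal matrices (write the diagonal factor of its singular value decomposition as a convex combination of diagonal sign matrices). Therefore
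$$\|\hat\bX-\bX\|_F^2\le f(\bU_\bA^\top\bU_\bP)=\|\bZ\bU_\bA^\top-\bX\bU_\bP^\top\|_F^2 .$$
Put $m_{ij}=\langle u_i,v_j\rangle^2$ and $e_i=\mathbb I\{i\le d\}$. Since $\|\mathbf M\|_F^2=\sum_{i,j}(u_i^\top\mathbf Mv_j)^2$ for every $n\times n$ matrix $\mathbf M$, we get
$$\|\hat\bX-\bX\|_F^2\le\sum_{i,j}m_{ij}\bigl(e_i\sqrt{a_i}-\sqrt{p_j}\bigr)^2,
\qquad
\|\bA^2-\bP^2\|_F^2=\sum_{i,j}m_{ij}(a_i^2-p_j^2)^2 .$$
Every row and column of $(m_{ij})$ sums to $1$, so $\sum_{i,j}m_{ij}(e_i-e_j)=d-d=0$. It thus suffices to find a real number $t$ such that, for all $i$ and $j$,
\begin{equation}\label{eq:term}
\bigl(e_i\sqrt{a_i}-\sqrt{p_j}\bigr)^2\le4(a_i^2-p_j^2)^2+t(e_i-e_j).
\end{equation}
Choose $a\in\{a_1,\dotsc,a_d\}$ to maximize $a-4a^4$, and let $t=a-4a^4$.
\begin{itemize}
\item If $j>d$, then $p_j=0$. Eq.~\eqref{eq:term} is trivial for $i>d$, and holds by the choice of $t$ for $i\le d$.
\item If $i,j\le d$, then $p_j\ge1$, so
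$$|a_i^2-p_j^2|=|\sqrt{a_i}-\sqrt{p_j}|\,(\sqrt{a_i}+\sqrt{p_j})(a_i+p_j)\ge|\sqrt{a_i}-\sqrt{p_j}| .$$
\item If $j\le d<i$, then $p_j\ge1$ and $a_i\le a$, so
$$a+p_j\le2\max\{a,p_j\}^4\le2\bigl(a^2+|a_i^2-p_j^2|\bigr)^2\le4a^4+4(a_i^2-p_j^2)^2 .$$
Subtracting $a$ gives Eq.~\eqref{eq:term}.\qedhere
\end{itemize}
\end{proof}

It remains to combine the two results.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $a_1\le\|\bA\|_F\le n$ and $2d\delta<\tr\bD\le1$. Comparing $\bW$ with the better of $\pm\mathbf I$ gives the crude bound
\begin{equation}\label{eq:crude}
\|\hat\bX-\bX\|_F^2\le\|\bZ\|_F^2+\|\bX\|_F^2\le(d+1)n\le n/\delta .
\end{equation}
We claim that, for every outcome,
\begin{equation}\label{eq:master}
\delta^3\|\hat\bX-\bX\|_F^2\le\max\Bigl\{\frac{27}{16n^3}\|\bA^2-\bP^2\|_F^2,\ \frac{9}{4n}\|\bX^\top\bX-n\bD\|_F^2\Bigr\}.
\end{equation}
If $p_d\ge\frac43\delta n$, this follows from Lemma~\ref{lem:det}. Otherwise, a unit eigenvector $y$ of $\bX^\top\bX$ with eigenvalue $p_d$ gives
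$$\|\bX^\top\bX-n\bD\|_F\ge y^\top(n\bD-\bX^\top\bX)y\ge\tfrac23\delta n .$$
The second term of the maximum is then at least $\delta^2n$, and Eq.~\eqref{eq:crude} proves the claim. When Eq.~\eqref{eq:conc} holds, both terms of the maximum are at most $12d^2\log n$. This is Eq.~\eqref{eq:main}.

Using Eq.~\eqref{eq:crude} on the remaining event, and exchangeability, we obtain
\begin{equation}\label{eq:mse}
n\,\E\|\hat X_i-X_i\|^2=\E\|\hat\bX-\bX\|_F^2\le\frac{12d^2\log n}{\delta^3}+\frac{2(d^2+1)}{\delta n}.
\end{equation}
Markov's inequality now gives Eq.~\eqref{eq:row}.
\end{proof}

\section{Consistent Vertex Classification}\label{sec:knn}

\citet{STP} apply their theorem to $k$-nearest-neighbor classification and outline a proof along the lines of \citet{Stone}. For completeness we carry out this deduction. The method is Stone's; see also \citet[Chapters~5 and~6]{DGL}.

Let $(X_i,Y_i)$, $1\le i\le N=n+1$, be i.i.d.\ in $\mathcal X\times\{0,1\}$ with $X_i\sim F$. Generate the graph on $N$ vertices as before, independently of the labels given $\bX$. Write $\eta(x)=\Pr[Y_1=1\mid X_1=x]$, and let $L^*=\E\min\{\eta(X_1),1-\eta(X_1)\}$ be the Bayes error.

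Let $\mathcal N_j$ consist of the $k$ indices $i\ne j$ for which $\hat X_i$ is nearest to $\hat X_j$, with ties broken in the cyclic order $j+1,j+2,\dotsc$ modulo $N$. For $j=N$ this favors the smallest index. The distances do not depend on $\bW$, so they can be computed from $\bZ$. We predict $Y_N$ by $h_n=\mathbb I\{\hat\eta>1/2\}$, where $\hat\eta=k^{-1}\sum_{i\in\mathcal N_N}Y_i$.

\begin{lemma}[after \citealp{Stone}]\label{lem:cone}
Each index $i$ belongs to at most $c_dk$ of the sets $\mathcal N_j$, where $c_d$ depends only on $d$.
\end{lemma}

\begin{proof}
Cover $\R^d\setminus\{0\}$ by finitely many cones, within each of which all angles are less than $\pi/3$. Suppose that $k+1$ indices $j$ with $i\in\mathcal N_j$ have $\hat X_j-\hat X_i$ in the same cone. The one farthest from $\hat X_i$ is strictly closer to the other $k$ than to $\hat X_i$, a contradiction. So each cone contributes at most $k$ indices. Among the $j$ with $\hat X_j=\hat X_i$, only the last $k$ before $i$ in cyclic order can have $i\in\mathcal N_j$.
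\end{proof}

\begin{theorem}[\citealp{STP}]
If $k\to\infty$ and $k/n\to0$, then $\Pr[h_n\ne Y_N]\to L^*$.
\end{theorem}

\begin{proof}
Given $(\bX,\hat\bX)$, the labels are independent with means $\eta(X_i)$, and $\hat\eta$ has variance at most $1/(4k)$. With $h^*=\mathbb I\{\eta(X_N)>1/2\}$, it follows that
$$\Pr[h_n\ne Y_N]-L^*=\E\bigl[|2\eta(X_N)-1|\,\mathbb I\{h_n\ne h^*\}\bigr]\le2\,\E|\hat\eta-\eta(X_N)|\le k^{-1/2}+2B,$$
where, by invariance under cyclic shifts of the indices,
$$B=\frac1k\,\E\sum_{i\in\mathcal N_N}|\eta(X_i)-\eta(X_N)|=\frac1{kN}\,\E\sum_{j=1}^N\sum_{i\in\mathcal N_j}|\eta(X_i)-\eta(X_j)| .$$
Fix $\varepsilon>0$. Choose $g:\R^d\to[0,1]$, Lipschitz with some constant $K>0$, such that $\E|\eta(X_1)-g(X_1)|\le\varepsilon$. By Eq.~\eqref{eq:mse}, the variables $r_i=|\eta(X_i)-g(\hat X_i)|$ have common mean at most $\varepsilon+o(1)$. In the bound
$$|\eta(X_i)-\eta(X_j)|\le r_i+r_j+|g(\hat X_i)-g(\hat X_j)|,$$
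the first two terms contribute at most $(c_d+1)\varepsilon+o(1)$ to $B$, by Lemma~\ref{lem:cone}.

For the third term, partition the ball of radius $2$ about the origin into $M$ cells of diameter at most $\varepsilon/K$. If $\hat X_j$ shares a cell with at least $k$ other estimates, the term is at most $\varepsilon$ for all $i\in\mathcal N_j$. The remaining indices $j$ number at most $Mk+\|\hat\bX-\bX\|_F^2$, which has expectation $o(N)$. Thus $\limsup B\le(c_d+2)\varepsilon$, and $\varepsilon$ was arbitrary.
\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{Removing the Logarithm}

Since Eq.~\eqref{eq:master} holds for every outcome, we may take its expectation directly. Independence gives $\E\|\bX^\top\bX-n\bD\|_F^2\le n\,\E\|X_1\|^4\le n$. Given $\bX$, each off-diagonal entry of $\bA^2-\bP^2$ has variance at most $(n-2)/4$ and mean in $[-2,0]$, so
$$\E\|\bA^2-\bP^2\|_F^2\le n^3+n(n-1)\Bigl(\frac{n-2}4+4\Bigr)\le2n^3 .$$
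The last step is equivalent to $(n-2)(3n-7)\ge0$. Bounding the maximum by the sum, and using $\frac{27}8+\frac94<6$, we find
$$\E\|\hat X_i-X_i\|^2\le\frac6{\delta^3n},\qquad \Pr[\|\hat X_i-X_i\|^2>n^{-\gamma}]\le\frac{6\,n^{\gamma-1}}{\delta^3}.$$
The order $1/n$ agrees with the limit theory in \citet{Survey} and with the minimax lower bound of \citet{XX} for fixed latent positions.

\subsection{Other Choices of Eigenvectors and Alignment}\label{sec:choices}

Our proof of Eq.~\eqref{eq:main} applies to every choice of eigenvectors and minimizer. We check here that Eq.~\eqref{eq:row} also holds for any measurable choice.

Suppose that Eq.~\eqref{eq:conc} holds and $n$ is large. Then $p_d\ge\delta n>\|\hat\bX-\bX\|_F^2$ for every choice. For unit vectors $y$ this gives
$$\langle\bX y,\hat\bX y\rangle\ge\|\bX y\|\bigl(\|\bX y\|-\|\hat\bX-\bX\|_F\bigr)>0,$$
so $\bZ^\top\bX$ is invertible for every choice. This forces $a_d>a_{d+1}$. Otherwise $u_d$ could be any unit vector in a plane, and $\det(\bZ^\top\bX)$, being linear in $u_d$, would vanish for one of them. Hence $\bZ\bZ^\top$ is determined by $\bA$, the minimizer $\bW$ is the orthogonal polar factor of $\bZ^\top\bX$, and
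$$\hat\bX=\bZ\bZ^\top\bX\,(\bX^\top\bZ\bZ^\top\bX)^{-1/2}$$
is the same for all choices. The event that Eq.~\eqref{eq:conc} fails contributes only $O(1/n)$ to $\E\|\hat X_i-X_i\|^2$, so Eq.~\eqref{eq:row} is unaffected.

One may even replace $\bW$ by any orthogonal $\bW\mathbf R$ that satisfies Eq.~\eqref{eq:main} with the stated probability. Outside an event of probability $O(n^{-2})$, the triangle inequality gives $\|\bX(\mathbf R-\mathbf I)\|_F^2=O(\log n)$, and hence $\|\mathbf R-\mathbf I\|_F^2=O(n^{-1}\log n)$. The error in each row grows by at most $\|\mathbf R-\mathbf I\|_F$, so Eq.~\eqref{eq:row} again holds.

\section{Conclusion}

The consistency theorem of Sussman, Tang and Priebe follows, with its original constants, from Hoeffding's inequality and the scalar inequality in Eq.~\eqref{eq:term}. The argument requires no separation among the nonzero eigenvalues, and it also bounds the mean squared error per vertex by $6/(\delta^3n)$.

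\begin{thebibliography}{99}

\bibitem[Andersson et~al.(2016)]{ACP}
F.~Andersson, M.~Carlsson and K.-M. Perfekt.
Operator-Lipschitz estimates for the singular value functional calculus.
\emph{Proc. Amer. Math. Soc.}, 144, 2016. arXiv:1503.05023.

\bibitem[Arias-Castro et~al.(2020)]{AJP}
E.~Arias-Castro, A.~Javanmard and B.~Pelletier.
Perturbation bounds for Procrustes, classical scaling, and trilateration, with applications to manifold learning.
\emph{J. Mach. Learn. Res.}, 21, 2020. arXiv:1810.09569.

\bibitem[Athreya et~al.(2018)]{Survey}
A.~Athreya, D.~E. Fishkind, M.~Tang, C.~E. Priebe, Y.~Park, J.~T. Vogelstein, K.~Levin, V.~Lyzinski, Y.~Qin and D.~L. Sussman.
Statistical inference on random dot product graphs: a survey.
\emph{J. Mach. Learn. Res.}, 18:1--92, 2018.

\bibitem[Bhatia et~al.(2019)]{BJL}
R.~Bhatia, T.~Jain and Y.~Lim.
On the Bures--Wasserstein distance between positive definite matrices.
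\emph{Expo. Math.}, 37:165--191, 2019.

\bibitem[Davis and Kahan(1970)]{DK}
C.~Davis and W.~M. Kahan.
The rotation of eigenvectors by a perturbation. III.
\emph{SIAM J. Numer. Anal.}, 7:1--46, 1970.

\bibitem[Devroye et~al.(1996)]{DGL}
L.~Devroye, L.~Gy\"orfi and G.~Lugosi.
\emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

\bibitem[Hoeffding(1963)]{Hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem[Hoff et~al.(2002)]{Hoff}
P.~D. Hoff, A.~E. Raftery and M.~S. Handcock.
Latent space approaches to social network analysis.
\emph{J. Amer. Statist. Assoc.}, 97:1090--1098, 2002.

\bibitem[Hoffman and Wielandt(1953)]{HW}
A.~J. Hoffman and H.~W. Wielandt.
The variation of the spectrum of a normal matrix.
\emph{Duke Math. J.}, 20:37--39, 1953.

\bibitem[Lei and Rinaldo(2015)]{LR}
J.~Lei and A.~Rinaldo.
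Consistency of spectral clustering in stochastic block models.
\emph{Ann. Statist.}, 43:215--237, 2015.

\bibitem[Lyzinski et~al.(2014)]{Lyzinski}
V.~Lyzinski, D.~L. Sussman, M.~Tang, A.~Athreya and C.~E. Priebe.
Perfect clustering for stochastic blockmodel graphs via adjacency spectral embedding.
\emph{Electron. J. Stat.}, 8:2905--2922, 2014.

\bibitem[Nickel(2006)]{Nickel}
C.~L.~M. Nickel.
\emph{Random Dot Product Graphs: A Model for Social Networks}.
PhD thesis, Johns Hopkins University, 2006.

\bibitem[Oliveira(2009)]{Oliveira}
R.~I. Oliveira.
Concentration of the adjacency matrix and of the Laplacian in random graphs with independent edges.
arXiv:0911.0600, 2009.

\bibitem[Rohe et~al.(2011)]{RCY}
K.~Rohe, S.~Chatterjee and B.~Yu.
Spectral clustering and the high-dimensional stochastic blockmodel.
\emph{Ann. Statist.}, 39:1878--1915, 2011.

\bibitem[Stone(1977)]{Stone}
C.~J. Stone.
Consistent nonparametric regression.
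\emph{Ann. Statist.}, 5:595--620, 1977.

\bibitem[Sussman et~al.(2012a)]{STFP}
D.~L. Sussman, M.~Tang, D.~E. Fishkind and C.~E. Priebe.
A consistent adjacency spectral embedding for stochastic blockmodel graphs.
\emph{J. Amer. Statist. Assoc.}, 107:1119--1128, 2012.

\bibitem[Sussman et~al.(2012b)]{STP}
D.~L. Sussman, M.~Tang and C.~E. Priebe.
Universally consistent latent position estimation and vertex classification for random dot product graphs.
arXiv:1207.6745, 2012. Journal version in \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 36:48--57, 2014.

\bibitem[Tang et~al.(2013)]{TSP}
M.~Tang, D.~L. Sussman and C.~E. Priebe.
Universally consistent vertex classification for latent positions graphs.
\emph{Ann. Statist.}, 41:1406--1430, 2013.

\bibitem[Tu et~al.(2016)]{Tu}
S.~Tu, R.~Boczar, M.~Simchowitz, M.~Soltanolkotabi and B.~Recht.
Low-rank solutions of linear matrix equations via Procrustes flow.
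In \emph{Proc. ICML}, 2016. arXiv:1507.03566.

\bibitem[Xie and Xu(2020)]{XX}
F.~Xie and Y.~Xu.
Optimal Bayesian estimation for random dot product graphs.
\emph{Biometrika}, 107, 2020. arXiv:1904.12070.

\bibitem[Young and Scheinerman(2007)]{YS}
S.~J. Young and E.~R. Scheinerman.
Random dot product graph models for social networks.
In \emph{Algorithms and Models for the Web-Graph}, pages 138--149. Springer, 2007.

\end{thebibliography}

\end{document}
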